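\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\dord}{d_{\mathrm{ord}}}
\newcommand{\dfree}{d_{\mathrm{free}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{An Exponential Separation between the Cramér and Quantile Regression Losses in Distributional Reinforcement Learning}
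\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile-based distributional reinforcement learning describes a return distribution by the $N$ outputs of a network. Lhéritier and Bondoux showed that the quantile regression (QR) loss and the Cramér loss have collinear gradients when these outputs are ordered. They left open what the Cramér loss gains by ignoring the order. We prove that, under function approximation, the gain can be exponential. First, to represent all distributions with $m$ atoms to a small accuracy $\eps$, the last hidden layer needs width $\Theta(1/\eps)$ if the outputs are ordered, whatever the rest of the network, and only $\Theta(m\log(1/\eps))$ if they may cross. Crossing outputs also exploit the smoothness of densities, which ordered ones cannot do. Second, sorting the outputs after QR training does not recover the exponential rate. Third, on-policy fitted evaluation with the Cramér loss satisfies a finite-sample Tsitsiklis--Van Roy bound for arbitrary features and every discount factor, without Bellman completeness. In latent variable MDPs it runs in polynomial time with width logarithmic in $1/\eps$, whereas fitted QR evaluation can require width $\Omega(\eps^{-1/2})$.
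\end{abstract}

\section{INTRODUCTION}

In distributional reinforcement learning (DRL), a critic predicts the law of the return \citep{c51}. A standard design, introduced with QR-DQN \citep{qrdqn}, places $N$ linear heads on top of a learned feature vector. The prediction is the uniform distribution on the $N$ outputs, and the quantile regression (QR) loss trains the $i$-th head towards the $i$-th of $N$ fixed quantiles.

Heads trained in this way may cross, and crossing is usually treated as a defect. Non-crossing architectures exclude it by design \citep{ncqrdqn,shen}. In statistics, sorting the fitted curves is known never to increase their error \citep{cfg}, and sorting has also been used as a layer during training \citep{fakoor,decke}.

\citet{source} proved that, on ordered outputs, the gradient of the QR loss is a multiple of the gradient of the squared Cramér distance. They also noted that the latter is invariant under permutations of the outputs, and their unconstrained agent, CR-DQN, outperformed QR-DQN on Atari games. Their discussion raises two possibilities: the symmetry may give the network useful freedom, and it may destabilize learning.

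Existing theory does not address either possibility. The convergence results for quantile temporal-difference learning of \citet{qtd} and \citet{cheng} are tabular, and a table gains no expressiveness from the order of its entries. With function approximation, the on-policy bound of \citet{tvr} has been extended to categorical critics whose probabilities are linear in the features and may be negative \citep{linear,peng}. The guarantee of \citet{wu} for general distributional critics assumes Bellman completeness. For expected values, weighting by the stationary or occupancy distribution removes that assumption \citep{vdl}.

We show that the freedom to cross can reduce the required number of features exponentially. The simplest example is a return that equals $2/3$ with a state-dependent probability $p$, and $1/3$ otherwise. If the heads are ordered, each one must switch value at its own threshold of $p$, and $d$ features can only provide about $d$ thresholds. If they are unordered, half of the heads can follow the first binary digit of $p$, a quarter can follow the second, and so on. Then $d$ features give accuracy $2^{-d}$. Table~\ref{tab} summarizes the general results. They identify a limitation of the output layer, in the spirit of the softmax bottleneck of language models \citep{softmax}.

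\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Return distributions & Ordered heads & Unordered heads\\
\midrule
at most $m\ge2$ atoms & $\Theta(1/\eps)$ & $\Theta(m\log(1/\eps))$\\
$\beta$-Hölder densities & $\Theta(1/\eps)$ & $\eps^{-1/(\beta+1)}$, up to a logarithm\\
MDPs with $k\ge2$ latent states & $\Theta(1/\eps)$ & $O(k^2\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case number of features} needed for a small Cramér error $\eps$.}
\label{tab}
\end{table}

Section~\ref{sec:background} fixes the setting. In Section~\ref{sec:upper}, we show that unordered heads represent mixtures with arbitrary weights. In Section~\ref{sec:width}, we prove a lower bound for ordered heads and derive the optimal widths. In Section~\ref{sec:loss}, we show that the separation persists when QR-trained heads are allowed to cross and are sorted afterwards. Section~\ref{sec:algo} gives an algorithm for sampled transitions and proves that it is stable for arbitrary features. Section~\ref{sec:latent} combines these results in latent variable MDPs, and Section~\ref{sec:discussion} discusses their limits.

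\section{BACKGROUND}
\label{sec:background}

We identify a law on $\R$ with its cumulative distribution function (CDF) $F$, and write $F^{-1}(\tau)\equiv\inf\{z:F(z)\ge\tau\}$ for $\tau\in(0,1]$. Let $\ell_p(F,G)$ be the $L^p(\R)$ distance between CDFs. Thus $\ell_2$ is the \emph{Cramér distance} and $\ell_1=W_1$ is the 1-Wasserstein distance. For laws on $[0,1]$ we have $W_1\le\ell_2\le\ell_\infty$. All maps and suprema are assumed measurable. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Distributional policy evaluation}

Fix a Markov decision process (MDP), a policy and a discount factor $\gamma\in[0,1)$. From a state-action pair $x\in\X$, one step produces a reward $r$ and a next pair $x'$. We normalize $r\in[0,1-\gamma]$, so that the law $\eta_x$ of the return is supported in $[0,1]$. For a collection $F=(F_x)_{x\in\X}$, let $(\T F)_x$ be the law of $r+\gamma Z$, where $Z\sim F_{x'}$ given $(r,x')$. Then $\T\eta=\eta$.

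Let $\nu$ be a stationary distribution of the chain $x\to x'$. Jensen's inequality, the change of variable $z\mapsto(z-r)/\gamma$ and stationarity give the usual contraction \citep[cf.][]{rowland2018,linear}
\begin{equation}
\label{eq:contraction}
\E_{x\sim\nu}\,\ell_p^p\big((\T F)_x,(\T G)_x\big)\le\gamma\,\E_{x\sim\nu}\,\ell_p^p(F_x,G_x),\qquad p=1,2 .
\end{equation}

\subsection{Critics with a linear output layer}

A \emph{critic of width $d$ with $N$ heads} consists of features $\phi:\X\to\R^d$ and an output layer $w_1,\dots,w_N\in\R^d$. Its heads and its prediction are
\begin{equation}
\label{eq:critic}
\theta_i(x)\equiv\sigma\big(w_i^\top\phi(x)\big),\qquad F_x(z)\equiv\frac1N\sum_{i=1}^N\ind_{z\ge\theta_i(x)} .
\end{equation}
Here $\sigma$ is either the identity or the map $\clip(z)\equiv\min(1,\max(0,z))$. The results of Sections~\ref{sec:upper}--\ref{sec:loss} hold for both choices. A bias counts as a constant feature. We put no restriction on $\phi$, so our lower bounds hold for every network whose last hidden layer has $d$ units. The critic is \emph{ordered} if $\theta_1(x)\le\dots\le\theta_N(x)$ for all $x$.

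Given a family of laws $\mathcal G=(G_x)$, let $\dfree(\mathcal G,\eps)$ be the least width of a critic, with any number of heads, such that $\ell_2(F_x,G_x)\le\eps$ for all $x$. Let $\dord(\mathcal G,\eps)$ be the same minimum over ordered critics. A set of laws is regarded as a family indexed by itself.

\subsection{The two losses}

The \emph{Cramér loss} of outputs $\theta\in\R^N$ against a target $G$ is $\ell_2^2(F,G)$, where $F$ is the uniform law on the outputs. Let $\htau_i\equiv\frac{2i-1}{2N}$ and $\rho_\tau(u)\equiv\tau u+(-u)_+$. We normalize the \emph{QR loss} as
\begin{equation}
\label{eq:qr}
\exc(\theta,G)\equiv\frac2N\sum_{i=1}^N\E\,\rho_{\htau_i}(Y-\theta_i)-\E\,(Y'-Y)_+ ,
\end{equation}
where $Y,Y'\sim G$ are independent and integrable. The subtracted term equals $\int G(1-G)$ and does not depend on $\theta$.

The quantile form of the continuous ranked probability score \citep{laio,gneiting} states that, for every law $F$ with a finite mean,
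\begin{equation}
\label{eq:crps}
2\int_0^1\E\,\rho_\tau\big(Y-F^{-1}(\tau)\big)\,d\tau=\ell_2^2(F,G)+\E\,(Y'-Y)_+ .
\end{equation}
Let $q(\tau)\equiv\theta_{\lceil N\tau\rceil}$. Since $\rho_\tau$ is affine in $\tau$, the first term of \eqref{eq:qr} equals $2\int_0^1\E\rho_\tau(Y-q(\tau))\,d\tau$. Hence
\begin{equation}
\label{eq:equiv}
\exc(\theta,G)=\ell_2^2(F,G)\qquad\text{if }\theta_1\le\dots\le\theta_N ,
\end{equation}
which is the integrated form of the gradient identity of \citet{source}. The function $a\mapsto\E\rho_\tau(Y-a)$ has right derivative $G(a)-\tau$. Using \eqref{eq:crps} with $F=G$, we therefore have, for any $\theta$,
\begin{equation}
\label{eq:excess}
\exc(\theta,G)=2\int_0^1e(\tau)\,d\tau,\qquad e(\tau)\equiv\int_{G^{-1}(\tau)}^{q(\tau)}\big(G(z)-\tau\big)\,dz\ \ge0 .
\end{equation}

\section{MIXTURE REPRESENTATION WITH UNORDERED HEADS}
\label{sec:upper}

We divide the heads into blocks of geometrically decreasing size, and let the features decide which component of a mixture each block represents. The required allocation comes from minimum entropy coupling. Geometric splitting is used by \citet{li}, and the weights below appear in \citet[Claim 8]{compton}. We include the short proof.

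\begin{lem}
\label{lem:alloc}
Let $m\ge2$ and $L\ge1$. Put $p_b\equiv\frac1m(1-\frac1m)^{b-1}$ for $b<L$ and $p_L\equiv(1-\frac1m)^{L-1}$. For every probability vector $\mu$ on $\{1,\dots,m\}$, there are indices $a_1,\dots,a_L$ such that $\sum_bp_b\delta_{a_b}$ is within total variation distance $(1-\frac1m)^L$ of $\mu$.
\end{lem}

\begin{proof}
We maintain a residual vector, initially $\mu$. At step $b$, let $a_b$ be the first index of a largest entry and, if $b<L$, subtract $p_b$ from that entry. By induction, the residual before step $b$ is nonnegative with sum $(1-\frac1m)^{b-1}$, because its largest entry is at least a fraction $1/m$ of the sum. The last weight $p_L$ is the whole remaining sum. Thus only the indices $j\ne a_L$ can receive less than $\mu_j$. Their total deficit is at most $(1-\frac1m)p_L$.
\end{proof}

\begin{thm}
\label{thm:mixture}
Let $V$ be a $v$-dimensional space of functions on $(0,1]$, and let $m\ge2$ and $L,N\ge1$. There is an output layer $w_1,\dots,w_N\in\R^{vL}$ with the following property. If $G=\sum_{j=1}^m\mu_jG_j$ is any mixture of laws on $[0,1]$ with $G_j^{-1}\in V$, then some feature vector gives a prediction $F$ supported in $[0,1]$ such that
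\[
\ell_\infty(F,G)\le\Big(1-\frac1m\Big)^L+\frac LN .
\]
\end{thm}

\begin{proof}
Partition $(0,1]$ into consecutive left-open intervals $I_1,\dots,I_L$ of lengths $p_1,\dots,p_L$. Let $I_{b_i}$ be the interval containing $\htau_i$, and let $u_i\in(0,1]$ be the relative position of $\htau_i$ in it. Fix a basis $\psi_1,\dots,\psi_v$ of $V$, and view $\R^{vL}$ as $L$ blocks of size $v$. Let $w_i$ equal $(\psi_1(u_i),\dots,\psi_v(u_i))$ in block $b_i$ and zero elsewhere.

Given $G$, take $a_1,\dots,a_L$ from Lemma~\ref{lem:alloc}, and put the coordinates of $G_{a_b}^{-1}$ in block $b$ of the feature vector. Then
\begin{equation}
\label{eq:heads}
\theta_i=G_{a_{b_i}}^{-1}(u_i)\in[0,1].
\end{equation}
For $\htau_i\in I_b$, we have $\theta_i\le z$ if and only if $u_i\le G_{a_b}(z)$. This means that $\htau_i$ lies in the initial part of $I_b$ of length $p_bG_{a_b}(z)$. The fraction of the points $\htau_i$ in any subinterval of $(0,1]$ differs from its length by at most $1/N$. Hence $|F(z)-\sum_bp_bG_{a_b}(z)|\le L/N$. By Lemma~\ref{lem:alloc}, the last sum is within $(1-\frac1m)^L$ of $G(z)$.
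\end{proof}

When $V$ consists of the constants, Theorem~\ref{thm:mixture} covers all laws with $m$ atoms. A fixed linear layer with equally weighted outputs thus reproduces, with a logarithmic overhead in width, the representation of \citet{fqf}, in which both locations and weights are learned.

\begin{remark}
\label{rmk:weights}
In the atomic case, the heads of a block are identical. They can be merged into $L$ heads with the fixed unequal weights $p_b$, and the term $L/N$ disappears. For unequal weights, the midpoint rule of \citet[Theorem 1]{source} is optimal only among ordered locations. For example, with weights $(\frac13,\frac23)$ and target $\frac23\delta_0+\frac13\delta_1$, that rule gives $\theta=(0,0)$, while $\theta=(1,0)$ is exact. The equal-weight case used in the rest of their paper is unaffected.
\end{remark}

\section{ORDERED AND UNORDERED WIDTH SEPARATION}
\label{sec:width}

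We say that a family $(G_x)_{x\in[0,1]}$ has a \emph{moving gap} of size $g\in(0,\frac13]$ if each $G_x$ is supported in $[g,1-g]$ and is equal to $x$ on an interval of length $g$. This happens when the state determines the probability of two separated outcomes. The basic example, with $g=1/3$, is
\begin{equation}
\label{eq:coin}
G_x=x\,\delta_{1/3}+(1-x)\,\delta_{2/3}.
\end{equation}
Up to an affine map, it is the synthetic experiment of \citet{source} with a state-dependent transition probability.

The quantile function of $G_x$ jumps at level $x$. Moving jumps are a known obstacle to linear approximation in $L^2$ \citep{ohlberger}. Here the loss is weaker than the $L^2$ distance between quantile functions, and the outputs may be clipped. We therefore sample the outputs on a shifted grid and use a trace bound on the rank \citep[cf.][]{alon}.

\begin{thm}
\label{thm:ordered}
If $(G_x)$ has a moving gap of size $g$, then every critic of width $d$ satisfies
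\[
\int_0^1\exc\big(\theta(x),G_x\big)\,dx\ \ge\ \frac{g^3}{4000\,d^2}.
\]
In particular, every ordered critic satisfies $\sup_x\ell_2(F_x,G_x)\ge g^{3/2}/(64\,d)$.
\end{thm}

\begin{proof}
Let $q_x$ and $e_x$ be the functions of \eqref{eq:excess} at $x$. Put $n\equiv\lceil4d/g\rceil$ and $h\equiv1/(4n+3)$, so that $h\ge g/(20d)$.

\textbf{(Shifted grid)} Fix $s\in(0,1)$. Define the levels $t_l\equiv(4l+1+s)h$ for $l=0,\dots,n$, and the intervals of states $J_j\equiv[(4j-1)h,4jh]$ for $j=1,\dots,n$. The intervals $[t_l-h,t_l+h]$ are disjoint subsets of $(0,1)$. Moreover,
\begin{equation}
\label{eq:between}
t_{j-1}+h<x<t_j-h\qquad\text{for }x\in J_j .
\end{equation}
Let $y_l(x)$ be the point of $[G_x^{-1}(t_l-h),G_x^{-1}(t_l+h)]$ nearest to $q_x(t_l)$. For $z$ outside this interval we have $|G_x(z)-t_l|\ge h$. Hence \eqref{eq:excess} gives
\begin{equation}
\label{eq:near}
|q_x(t_l)-y_l(x)|\le e_x(t_l)/h .
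\end{equation}
We have $g\le y_0(x)\le\dots\le y_n(x)\le1-g$. For $x\in J_j$, the gap and \eqref{eq:between} give $y_j(x)-y_{j-1}(x)\ge g$.

\textbf{(Rank bound)} Call $j$ \emph{good} if some $x_j\in J_j$ satisfies $\sum_le_{x_j}(t_l)\le gh/2$. By \eqref{eq:near}, we then have $\sum_l|q_{x_j}(t_l)-y_l(x_j)|\le g/2$. In particular, all the values $q_{x_j}(t_l)$ lie in $(0,1)$. No clipping has occurred, so $q_{x_j}(t_l)=w_{\lceil Nt_l\rceil}^\top\phi(x_j)$. The square matrix
\[
M_{jl}\equiv q_{x_j}(t_l)-q_{x_j}(t_{l-1}),\qquad j,l\text{ good},
\]
therefore has rank at most $d$. Its diagonal entries are at least $g/2$. In each row, the absolute values sum to at most $(1-2g)+g\le1$. Thus $M$ has at most $d$ nonzero eigenvalues, all of modulus at most $1$, and its trace is at most $d$. It follows that at most $2d/g$ indices are good.

\textbf{(Averaging)} At least $2d/g$ indices are not good, and each $J_j$ has length $h$. Hence
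\[
\int_0^1\sum_le_x(t_l)\,dx\ \ge\ \frac{2d}g\cdot h\cdot\frac{gh}2=dh^2 .
\]
As $s$ ranges over $(0,1)$, the levels $t_l$ range over disjoint intervals of length $h$. Integrating over $s$ gives $\int_0^1\int_0^1e_x(\tau)\,d\tau\,dx\ge dh^3$. The first claim follows from \eqref{eq:excess} and $2dh^3\ge g^3/(4000d^2)$. The second follows from \eqref{eq:equiv}.
\end{proof}

Let $\mathcal A_m$ be the set of laws on $[0,1]$ with at most $m$ atoms. For $\beta>0$, let $\mathcal S_\beta$ be the set of laws on $[0,1]$ whose density has $\beta$-Hölder norm at most $\Lambda$. The radius $\Lambda$ is fixed and large enough in terms of $\beta$. The densities may vanish.

\begin{thm}
\label{thm:widths}
\textup{(a)} For all $m\ge2$ and $\eps\le m^{-C}$,
\[
\frac c\eps\le\dord(\mathcal A_m,\eps)\le\frac C\eps,\qquad
c\,m\log\frac1\eps\le\dfree(\mathcal A_m,\eps)\le\Big\lceil m\ln\frac2\eps\Big\rceil .
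\]
\textup{(b)} For all small enough $\eps$, with constants depending on $\beta$ and $\Lambda$,
\[
\frac c\eps\le\dord(\mathcal S_\beta,\eps)\le\frac C\eps,\qquad
\frac{c\,\eps^{-1/(\beta+1)}}{\log(1/\eps)}\le\dfree(\mathcal S_\beta,\eps)\le C\,\eps^{-1/(\beta+1)}\log\frac1\eps .
\]
\end{thm}

\begin{proof}
Taking $d=N$ and $\theta_i=\phi_i=G^{-1}(\htau_i)$ gives an ordered critic with $\ell_\infty(F,G)\le1/(2N)$. This proves the upper bounds on $\dord$. The lower bounds follow from Theorem~\ref{thm:ordered}. Indeed, $\mathcal A_m$ contains \eqref{eq:coin}, and $\mathcal S_\beta$ contains all mixtures of two fixed smooth densities supported in $[\frac15,\frac25]$ and $[\frac35,\frac45]$.

The upper bound on $\dfree(\mathcal A_m,\eps)$ is Theorem~\ref{thm:mixture} with $V$ the constants, $L=\lceil m\ln(2/\eps)\rceil$ and $N\ge2L/\eps$. The matching lower bound is proved in Appendix~\ref{app:atoms}. The bounds on $\dfree(\mathcal S_\beta,\eps)$ are proved in Appendix~\ref{app:smooth}.
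\end{proof}

Up to a constant factor, ordered heads therefore need as many features for two atoms, or for very smooth densities, as for arbitrary distributions.

\section{CRAMÉR AND QR LOSS SEPARATION}
\label{sec:loss}

QR-DQN does not force its heads to be ordered, and its prediction \eqref{eq:critic} is unchanged by sorting them. A critic with a large QR loss could thus still predict well. The next lemma limits this effect for minimizers of the QR loss. It can be read as a converse to the rearrangement inequalities of \citet{cfg} and \citet{fakoor}.

\begin{lem}
\label{lem:converse}
Let $x$ have any distribution, and let $Y\sim G_x$ given $x$, with $\E|Y|<\infty$. Let $\Hc$ be any set of functions of $x$ that contains the constants $0$ and $1$. Suppose that each $\theta_i$ minimizes $\E\rho_{\htau_i}(Y-f(x))$ over $f\in\Hc$. Then
\[
\E\,\exc\big(\theta(x),G_x\big)\le\E\,W_1(F_x,G_x)+\frac1N+2D,\qquad D\equiv\E\dist(Y,[0,1]).
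\]
\end{lem}

\begin{proof}
The minimizers have finite risk, so they are integrable. Put $c_i\equiv\E(\theta_i(x)-Y)_+$ and $s_i\equiv\E(Y-\theta_i(x))$. The risk of $\theta_i$ at level $\tau$ is $c_i+\tau s_i$. In particular, the minimal risk at level $\htau_i$ is $R_i\equiv c_i+\htau_is_i$.

For $i\ge2$, we use $\theta_i$ as a competitor at level $\htau_{i-1}=\htau_i-1/N$. This gives $s_i\le N(R_i-R_{i-1})$. Also, $\htau_1s_1\le R_1$ because $c_1\ge0$. Summation by parts yields
\[
\sum_{i=1}^N(2R_i-c_i)=\sum_{i=1}^N(R_i+\htau_is_i)
\le\sum_{i=1}^NR_i+R_1+N\sum_{i=2}^N\htau_i(R_i-R_{i-1})
=\Big(N+\frac12\Big)R_N+\frac12R_1 .
\]
We compare $\theta_1$ with the constant $0$ and $\theta_N$ with the constant $1$. Since $\rho_\tau$ is $1$-Lipschitz, we get $R_1,R_N\le\frac1{2N}+D$. The right-hand side above is then at most $1+2ND$.

Let $Z\sim F_x$ be independent of $Y$ given $x$, so that $\frac1N\sum_ic_i=\E(Z-Y)_+$. By \eqref{eq:qr},
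\[
\E\,\exc\big(\theta(x),G_x\big)\le\E(Z-Y)_+-\E(Y'-Y)_++\frac1N+2D .
\]
For each $x$, the function $a\mapsto\E[(a-Y)_+\mid x]$ is $1$-Lipschitz. The difference of the first two terms is therefore at most $\E W_1(F_x,G_x)$.
\end{proof}

\begin{cor}
\label{cor:qr}
Let $(G_x)$ have a moving gap of size $g$. Consider a critic of width $d$ with a constant feature, whose output layer minimizes $\int_0^1\exc(\theta(x),G_x)\,dx$ for its features. Whether or not its heads cross,
\[
\int_0^1W_1(F_x,G_x)\,dx\ \ge\ \frac{g^4}{20000\,d^2}.
\]
\end{cor}

\begin{proof}
Call the left-hand side $W$. On the gap, $G_x$ equals $x$, while $F_x$ takes values in $\mathbb Z/N$. Hence
\begin{equation}
\label{eq:grid}
W\ge g\int_0^1\dist(x,\mathbb Z/N)\,dx=\frac g{4N}.
\end{equation}
Theorem~\ref{thm:ordered} and Lemma~\ref{lem:converse} with $D=0$ give $g^3/(4000d^2)\le W+1/N\le5W/g$.
\end{proof}

\begin{remark}
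Without clipping, the QR loss is convex in the output layer. Corollary~\ref{cor:qr} then applies to every local minimizer over all the weights of the network. In contrast, on the family \eqref{eq:coin}, Theorem~\ref{thm:mixture} gives a critic of the same width, constant feature included, whose Cramér and Wasserstein errors are at most $2^{1-d}+d/N$.
\end{remark}

\section{ALGORITHM AND STABILITY ON SAMPLED TRANSITIONS}
\label{sec:algo}

We turn to bootstrapping. Let $\Hc$ be any class of functions $\X\to[0,1]$, from which each head is chosen separately. The main example is $\Hc=\{\clip(w^\top\phi):w\in\R^d\}$ for fixed features $\phi$, but each head could also be its own neural network.

We observe $n$ independent transitions $(x_j,r_j,x_j')$ with $x_j\sim\nu$. For heads $\theta\in\Hc^N$ and frozen target heads $\bar\theta\in\Hc^N$, the sampled Cramér loss of \citet{source} is
\[
\widehat{\mathcal L}(\theta;\bar\theta)\equiv\frac1n\sum_{j=1}^n\ell_2^2\big(F_{x_j},\widehat G_j\big),\qquad
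\widehat G_j(z)\equiv\frac1N\sum_{i=1}^N\ind_{z\ge r_j+\gamma\bar\theta_i(x_j')} .
\]
We call $\theta$ \emph{head-wise optimal} for $\bar\theta$ if no replacement of a single head by an element of $\Hc$ lowers this loss by more than $1/N^2$. Every global minimizer is head-wise optimal. Algorithm~\ref{algo} finds such heads with at most $N^2$ replacements per iteration, since the loss lies in $[0,1]$. The replacements are possible because no order is imposed on the heads.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{transitions $(x_j,r_j,x'_j)_{j\le n}$, initial heads $\theta^0\in\Hc^N$}
\For{$t=0,1,2,\dots$}{
$\theta\leftarrow\theta^t$\;
\While{replacing some $\theta_i$ by some $f\in\Hc$ lowers $\widehat{\mathcal L}(\theta;\theta^t)$ by more than $1/N^2$}{
$\theta_i\leftarrow f$\;}
$\theta^{t+1}\leftarrow\theta$\;}
\caption{\textbf{Fitted Cramér evaluation.} The same sample is used at every iteration.}
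\label{algo}
\end{algorithm}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\X\times[0,1],\nu\otimes dz)$. Thus $\|F-G\|^2=\E_\nu\ell_2^2(F_x,G_x)$ for laws on $[0,1]$. Define the approximation error and the Rademacher complexity by
\[
\alpha\equiv\inf_K\|K-\eta\|,\qquad\Rad(\Hc)\equiv\E\sup_{f\in\Hc}\frac1n\sum_{j=1}^n\zeta_jf(x_j).
\]
The infimum is over the predictions $K$ formed by any finite number of heads in $\Hc$, and the $\zeta_j$ are independent uniform signs.

\begin{thm}
\label{thm:stable}
Let $\delta\in(0,1)$ and $\Delta\equiv4\Rad(\Hc)+\sqrt{\ln(4/\delta)/(2n)}$. With probability at least $1-\delta$, the following holds for all $N$ and all sequences in $\Hc^N$ in which $\theta^{t+1}$ is head-wise optimal for $\theta^t$. The corresponding predictions $F^t$ satisfy
\[
\|F^t-\eta\|^2\le\gamma^t+\frac1{1-\gamma}\Big(\alpha^2+\frac2N+8\Delta\Big)\qquad\text{for all }t\ge1 .
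\]
\end{thm}

\begin{proof}
The first step is the one-term comparison familiar from greedy approximation in convex hulls \citep{jones,barron}. It shows that head-wise optimality nearly gives the variational inequality of a projection onto a convex set.

\textbf{(Replacing one head)} Fix $t$, and write $\theta\equiv\theta^{t+1}$, $F\equiv F^{t+1}$ and $G\equiv\T F^t$. Let $U_f(x,z)\equiv\ind_{z\ge f(x)}$. Let $\langle\cdot,\cdot\rangle_n$ be the inner product in which $\nu$ is replaced by the average over the sample. Replacing $\theta_i$ by $f$ adds $(U_f-U_{\theta_i})/N$ to $F$. Head-wise optimality therefore gives
\[
\frac2N\langle F-\widehat G,U_f-U_{\theta_i}\rangle_n+\frac1{N^2}\|U_f-U_{\theta_i}\|_n^2\ge-\frac1{N^2}.
\]
The squared norm is at most $1$, so $\langle F-\widehat G,U_{\theta_i}-U_f\rangle_n\le1/N$. We average over $i$ and over the heads $f$ of an arbitrary prediction $K$. This yields
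\begin{equation}
\label{eq:vi}
\langle F-\widehat G,F-K\rangle_n\le1/N .
\end{equation}

\textbf{(Passing to the population)} For $a,b\in[0,1]$ we have $\int_0^1\ind_{z\ge a}\ind_{z\ge b}\,dz=1-\max(a,b)$. Expand \eqref{eq:vi} into four inner products. Each is a convex combination of sample means of functions from one of the two classes
\[
1-\max\big(f(x),\tilde f(x)\big),\qquad1-\max\big(r+\gamma f(x'),\tilde f(x)\big),\qquad f,\tilde f\in\Hc .
\]
These classes take values in $[0,1]$ and depend on neither $N$ nor $t$. We have $\max(a,b)=\frac12(a+b+|a-b|)$, and $x'$ has law $\nu$. By the contraction inequality, each class thus has Rademacher complexity at most $2\Rad(\Hc)$.

For a class with values in $[0,1]$, each one-sided uniform deviation of the sample mean is at most twice the Rademacher complexity plus $\sqrt{\ln(4/\delta)/(2n)}$, with probability at least $1-\delta/4$ \citep[Theorem 3.3]{mohri}. With probability at least $1-\delta$, all the sample means above are therefore within $\Delta$ of their expectations. On this event, \eqref{eq:vi} implies
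\begin{equation}
\label{eq:vi2}
\langle F-G,F-K\rangle\le1/N+4\Delta .
\end{equation}

\textbf{(Recursion)} Expanding the squares gives
\begin{align*}
\|F-\eta\|^2&=\|G-\eta\|^2+2\langle F-G,F-K\rangle+2\langle F-G,K-\eta\rangle-\|F-G\|^2\\
&\le\|G-\eta\|^2+2\langle F-G,F-K\rangle+\|K-\eta\|^2 .
\end{align*}
We apply \eqref{eq:contraction} and \eqref{eq:vi2}, and take the infimum over $K$. The result is
\[
\|F^{t+1}-\eta\|^2\le\gamma\|F^t-\eta\|^2+\alpha^2+2/N+8\Delta .
\]
The claim follows by induction from $\|F^0-\eta\|\le1$.
\end{proof}

\begin{remark}
Clipped linear heads form a class of pseudo-dimension at most $d$. The packing bound of \citet{haussler} and Dudley's entropy integral then give $\Rad(\Hc)\le C\sqrt{d/n}$, with no condition on the features. The factor $1/(1-\gamma)$ on $\alpha^2$ is the one obtained by \citet{linear} for signed categorical critics. Here every prediction is a probability distribution. The theorem bounds the error of the iterates, and does not assert that the heads converge.
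\end{remark}

\section{SEPARATION IN LATENT VARIABLE MDPS}
\label{sec:latent}

An MDP has $k\ge2$ \emph{latent states} \citep[cf.][]{flambe} if its transitions have the following form. From $x$, an index $j\in\{1,\dots,k\}$ is drawn with probabilities $\mu(x)$. A pair $(\xi,x')$ is then drawn from a law that depends only on $j$, and the reward is $r_0(x)+\xi$. We assume $r_0\in[0,\bar r]$ and $\xi\in[0,1-\gamma-\bar r]$ for some $\bar r$. As with the features of a linear MDP, $\mu$ and $r_0$ are known, and the $k$ laws of $(\xi,x')$ are not.

Two latent states already force ordered critics to have width $\Omega(1/\eps)$. Take $\X=[0,1]$, $r_0=0$ and $\mu(x)=(x,1-x)$. Let the first latent state pay $(1-\gamma)/3$ and lead to $x'=1$, and let the second pay $2(1-\gamma)/3$ and lead to $x'=0$. The return distributions are then exactly \eqref{eq:coin}.

For unordered critics, let $a_1(x),\dots,a_L(x)$ be the indices that Lemma~\ref{lem:alloc} assigns to $\mu(x)$, and define
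\[
\Hc_L\equiv\big\{x\mapsto r_0(x)+y_{a_b(x)}\ :\ 1\le b\le L,\ y\in[0,1-\bar r]^k\big\}.
\]
These heads are linear in the $d=kL+1$ features $r_0(x)$ and $\ind_{a_b(x)=j}$. The features do not depend on the policy.

\begin{cor}
\label{cor:latent}
In an MDP with $k$ latent states, each iteration of Algorithm~\ref{algo} with $\Hc=\Hc_L$ takes a number of arithmetic operations polynomial in $n,N,k,L$. With probability at least $1-\delta$, for all $t\ge1$,
\[
\|F^t-\eta\|^2\le\gamma^t+\frac1{1-\gamma}\left(e^{-2L/k}+\frac2N+C\sqrt{\frac{k+\ln(L/\delta)}n}\right).
\]
\end{cor}

\begin{proof}
Let $G_j$ be the law of $\xi+\gamma Z$ given the latent state $j$, where $Z\sim\eta_{x'}$. It is supported in $[0,1-\bar r]$, and $\eta_x$ is the mixture $\sum_j\mu_j(x)G_j$ shifted by $r_0(x)$. Following \eqref{eq:heads}, take the heads $r_0(x)+G^{-1}_{a_{b_i}(x)}(u_i)$, which belong to $\Hc_L$. By the proof of Theorem~\ref{thm:mixture}, $N'$ such heads approximate every $\eta_x$ within $e^{-L/k}+L/N'$ in $\ell_\infty$. Letting $N'\to\infty$ gives $\alpha\le e^{-L/k}$.

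The supremum defining $\Rad(\Hc_L)$ is attained at one of the $L2^k$ heads with $y\in\{0,1-\bar r\}^k$. Massart's lemma gives $\Rad(\Hc_L)\le\sqrt{2\ln(L2^k)/n}$. The error bound now follows from Theorem~\ref{thm:stable}.

It remains to find the best replacement for a head. With the other heads fixed, the loss on one transition is a piecewise linear function of the new output. Its breakpoints are among the other outputs and the target atoms. For fixed $b$, the total loss is thus a sum of $k$ piecewise linear functions, each of a single coordinate of $y$, with at most $2nN$ breakpoints in all. We minimize each of them by testing its breakpoints in $[0,1-\bar r]$ and the two endpoints, and then try every $b$.
\end{proof}

We can now compare the two losses on one and the same on-policy problem.

\begin{thm}
\label{thm:separation}
For every $\gamma\in[0,1)$ there are a latent variable MDP with a single action, a stationary distribution $\nu$, and constants $c_\gamma,C_\gamma>0$ with the following properties. Write $\eps_t\equiv\E_\nu W_1(F^t_x,\eta_x)$.
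\begin{itemize}
\item[\textup{(a)}] For all $\eps,\delta\in(0,\frac12)$, Algorithm~\ref{algo} achieves $\limsup_t\eps_t\le\eps$ with probability at least $1-\delta$, using width $d\le C_\gamma\log(1/\eps)$. The numbers of heads, of samples and of operations per iteration are polynomial in $1/\eps$ and $\log(1/\delta)$.
\item[\textup{(b)}] Let $F^0,F^1,\dots$ be the predictions of any critics of width $d$ with a constant feature. Suppose that the output layer at step $t+1$ minimizes the exact QR loss $\E_\nu\exc(\theta(x),(\T F^t)_x)$. Then $\limsup_t\eps_t\ge c_\gamma/d^2$. The features and the number of heads are arbitrary and may change with $t$.
\end{itemize}
\end{thm}

\begin{proof}
Choose an integer $H\ge2$ with $\gamma^H\le1/4$. In a state $x\in[0,1]$, the reward $(1-\gamma)/4$ is selected with probability $x$, and the reward $3(1-\gamma)/4$ otherwise. The selected reward is paid for $H$ consecutive steps. The chain then restarts from a fresh uniform point of $[0,1]$.

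This chain has $2(H-1)$ intermediate states. It has $k=2H$ latent states, one for each intermediate state and one for each outcome of the selection. Its stationary distribution $\nu$ has density $1/H$ on $[0,1]$ and gives mass $1/(2H)$ to each intermediate state. Since $\eps_t\le\|F^t-\eta\|$, part (a) follows from Corollary~\ref{cor:latent}.

The return from $x\in[0,1]$ is $(1-\gamma^H)y+\gamma^HZ$. Here $y$ equals $\frac14$ with probability $x$ and $\frac34$ otherwise, and $Z\in[\frac14,\frac34]$. The two cases are separated by at least $\frac12-\gamma^H\ge\frac14$. Thus $(\eta_x)_{x\in[0,1]}$ has a moving gap of size $1/4$. Since $\exc\ge0$ at all states, Theorem~\ref{thm:ordered} gives
\begin{equation}
\label{eq:low}
\E_\nu\,\exc\big(\theta^{t+1}(x),\eta_x\big)\ge\frac c{Hd^2}.
\end{equation}

We now bound the same quantity from above, assuming, as we may, that $\eps_t<\infty$. Let $G\equiv\T F^t$. By \eqref{eq:contraction}, $\E_\nu W_1(G_x,\eta_x)\le\eps_t$. Since $\eta_x$ is supported in $[0,1]$, this also gives $D\le\eps_t$ in Lemma~\ref{lem:converse}. That lemma and the triangle inequality yield
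\[
\E_\nu\,\exc\big(\theta^{t+1}(x),G_x\big)\le\eps_{t+1}+3\eps_t+1/N .
\]
As functions of $G$, the two terms of \eqref{eq:qr} are Lipschitz in $W_1$ with constants $2$ and $1$. Replacing $G$ by $\eta$ therefore costs at most $3\eps_t$. Finally, the argument for \eqref{eq:grid} gives $\eps_{t+1}\ge1/(16NH)$. The left-hand side of \eqref{eq:low} is thus at most $6\eps_t+(1+16H)\eps_{t+1}$. Hence $\max(\eps_t,\eps_{t+1})\ge c/(Hd)^2$ for every $t$, which proves (b).
\end{proof}

\section{DISCUSSION}
\label{sec:discussion}

The Cramér and QR losses agree on ordered outputs, but they can require exponentially different widths once the heads share features. The QR loss asks for a low-dimensional description of the quantile functions themselves. The Cramér loss accepts a low-dimensional description of any rearrangement of them, with a different rearrangement in each state. The same freedom makes the set of predictions nearly convex, which is why bootstrapping remains stable.

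These results have limits. The lower bounds concern a linear output layer, possibly clipped. They do not cover networks that feed the quantile level through hidden layers, such as IQN \citep{iqn}. The features achieving the exponential rate take only $O(mL)$ operations to compute from the mixture, but they are discontinuous. We have not shown that gradient descent finds them, nor that they explain the Atari results of \citet{source}. Likewise, head-wise optimality is a global condition on each head, which a stationary point of gradient descent need not satisfy. We have given a polynomial-time method for it only in latent variable MDPs.

We do not know whether the bound $d^{-2}$ of Corollary~\ref{cor:qr} can be raised to $d^{-1}$. We also do not know whether logarithmic width suffices for low-rank MDPs whose factors may be negative.

\appendix

\section{ADDITIONAL PROOFS}

Both lower bounds on $\dfree$ use the following observation. For a fixed output layer, the step functions $f(\tau)=w_{\lceil N\tau\rceil}^\top\phi$, $\phi\in\R^d$, form a space of dimension at most $d$. For uniform $\tau$, the CDF of $\clip f(\tau)$ coincides on $[0,1)$ with the prediction $F$, for either choice of $\sigma$. Hence, for a law $G$ on $[0,1]$,
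\begin{equation}
\label{eq:clip}
\ell_2(F,G)\le\eps\quad\Longrightarrow\quad W_1\big(\text{law of }\clip f,\ G\big)\le\eps .
\end{equation}

\subsection{Lower bound for distributions with $m$ atoms}
\label{app:atoms}

Suppose that a critic of width $d$ approximates all of $\mathcal A_m$ within $\eps$. Let $E$ be spanned by its step functions and the constants, so that $\dim E\le d+1$. We construct many well-separated elements of $E$ by adding functions that are concentrated on sets of very different measures.

\textbf{(Test distributions)} Put $k\equiv m-1$, and let $L\ge1$ be an integer to be chosen. Take a prime $R$ with $8kL\le R\le16kL$. Evaluating the polynomials of degree less than $\lceil k/2\rceil$ at $k$ points of the field with $R$ elements gives a Reed--Solomon code $\mathcal C\subset\{1,\dots,R\}^k$. It has $R^{\lceil k/2\rceil}$ words, and any two differ in more than $k/2$ coordinates.

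For $1\le l\le L$ and $u\in\mathcal C$, let $P_{l,u}$ give mass $9^{-l}/k$ to each of the integers $(j-1)R+u_j$, $j=1,\dots,k$, and the remaining mass to $0$. Its image $G$ under $z\mapsto\frac14+\frac z{2kR}$ belongs to $\mathcal A_m$ and is supported in $[\frac14,\frac34]$.

Let $f$ be the step function that the critic uses for $G$. Permute the $N$ pieces of $G^{-1}$ on the intervals $(\frac{i-1}N,\frac iN]$ so that they follow the order of the values of $f$. This realizes the monotone coupling. By \eqref{eq:clip}, it gives a function $y$ with law $G$ and $\int|\clip f-y|\le\eps$. Since $y\in[\frac14,\frac34]$, we get $\int\min(|f-y|,\frac14)\le\eps$. Undoing the affine map, we obtain $f_{l,u}\in E$ and an integer-valued function $y_{l,u}$ with law $P_{l,u}$ such that
\[
\int_0^1\min\big(|f_{l,u}-y_{l,u}|,\,kR/2\big)\,d\tau\le2kR\eps .
\]
By Markov's inequality, $|f_{l,u}-y_{l,u}|\le1/(4L)$ outside a set of measure at most $8kRL\eps$.

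\textbf{(Summing over scales)} For $\mathbf u=(u^1,\dots,u^L)\in\mathcal C^L$, put
\[
f_{\mathbf u}\equiv\sum_lf_{l,u^l}\in E,\qquad y_{\mathbf u}\equiv\sum_ly_{l,u^l}.
\]
The function $y_{\mathbf u}$ takes values in $\{0,\dots,kRL\}$. The set $B_{\mathbf u}\equiv\{|f_{\mathbf u}-y_{\mathbf u}|>\frac14\}$ has measure at most $8kRL^2\eps$. The number $M$ of sequences $\mathbf u$ satisfies $R^{kL/2}\le M\le R^{kL}$.

Let $\mathbf u\ne\mathbf v$, and let $l$ be the first index with $u^l\ne v^l$. On a set of measure at least $9^{-l}/2$, the function $y_{l,u^l}$ takes values outside the support of $P_{l,v^l}$, and so differs from $y_{l,v^l}$. The earlier terms of the two sums coincide. The later terms of both sums vanish outside a set of measure at most $2\sum_{l'>l}9^{-l'}\le9^{-l}/4$. Thus $y_{\mathbf u}\ne y_{\mathbf v}$ on a set of measure at least $9^{-L}/4$.

\textbf{(Sampling)} Draw $n\equiv\lceil8\cdot9^L\ln(2M)\rceil$ independent uniform points of $(0,1)$, and assume that
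\begin{equation}
\label{eq:cond}
32\,nkRL^2\eps\le1 .
\end{equation}
The probability that two of the functions $y_{\mathbf u}$ agree at all the points is at most $M^2e^{-n9^{-L}/4}\le1/4$. By \eqref{eq:cond}, each $B_{\mathbf u}$ contains a sampled point with probability at most $1/4$. By Markov's inequality, this happens for more than half of the $\mathbf u$ with probability at most $1/2$. We fix a sample for which neither event occurs.

\textbf{(Counting)} Restrict to the sample those functions $f_{\mathbf u}$ for which $B_{\mathbf u}$ contains no sampled point. They are within $1/4$ of distinct integer vectors. We thus have at least $M/2$ vectors in a space of dimension at most $d+1$, with sup norm at most $kRL+\frac14$ and mutual sup distances at least $\frac12$. The open balls of radius $\frac14$ around them are disjoint and lie in the ball of radius $kRL+\frac12$. Comparing volumes gives
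\[
\tfrac12R^{kL/2}\le(4kRL+2)^{d+1}\le R^{2(d+1)},\qquad\text{and hence}\qquad d\ge\frac{kL}4-\frac32 .
\]

It remains to choose $L$. We have $n\le C9^L(kL)^2$, so that $32nkRL^2\le C9^Lk^4L^5\le k^4A^L$ for an absolute constant $A>1$. If $\eps\le m^{-8}$, then $k^4\le\eps^{-1/2}$, and $L\equiv\lfloor\log_A\eps^{-1/2}\rfloor$ satisfies \eqref{eq:cond}. If $\eps\le m^{-C}$ with $C$ large enough, we also have $L\ge12$. Then $d\ge kL/8\ge c\,m\log(1/\eps)$. \qed

\subsection{Smooth densities}
\label{app:smooth}

Let $\kappa\equiv\lceil\beta\rceil-1$. The Hölder condition means that the derivatives of the density up to order $\kappa$ are bounded by $\Lambda$, and that the last one is $(\beta-\kappa)$-Hölder with constant $\Lambda$. In this subsection, constants may depend on $\beta$ and $\Lambda$.

\textbf{(Upper bound)} Let $G\in\mathcal S_\beta$ have density $p$, and divide $[0,1]$ into $M$ equal cells. On each cell, adding $\Lambda M^{-\beta}$ to a Taylor polynomial of $p$ gives a polynomial $P$ of degree at most $\kappa$ with $p\le P\le p+2\Lambda M^{-\beta}$. Choose $\lambda\in[0,1]$ such that $\lambda P$ and $p$ have the same mass on the cell. The functions $P-p$ and $(1-\lambda)P$ are nonnegative and have the same integral over the cell, which is at most $2\Lambda M^{-\beta-1}$. The law $\widetilde G$ with density $\lambda P$ on each cell therefore satisfies
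\[
\ell_\infty(\widetilde G,G)\le2\Lambda M^{-\beta-1}.
\]

We next write $\widetilde G$ as a mixture. Split each cell on which $P\not\equiv0$ at the real parts of the complex roots of $P$. This gives at most $\kappa+1$ intervals per cell. On such an interval $[a,b]$, the polynomial $P$ is a positive constant times a product of factors $|z-s|$ and $|z-s|^2+t^2$, with $s\notin(a,b)$. On $[a,b]$, both $|z-s|$ and the constant $1$ are nonnegative combinations of $z-a$ and $b-z$. Hence
\[
P(z)=\sum_{j=0}^\kappa c_j(z-a)^j(b-z)^{\kappa-j}\qquad\text{with all }c_j\ge0 .
\]
Thus $\widetilde G$ is a mixture of at most $m\equiv(\kappa+1)^2M$ increasing affine images of the laws $\mathrm{Beta}(j+1,\kappa-j+1)$. Their quantile functions lie in the space $V$ spanned by the constants and the $\kappa+1$ Beta quantile functions.

Take $M\equiv\lceil(6\Lambda/\eps)^{1/(\beta+1)}\rceil$, $L\equiv\lceil m\ln(3/\eps)\rceil$ and $N\ge3L/\eps$. Theorem~\ref{thm:mixture} gives a total error of at most $\eps$, with width at most $(\kappa+2)L\le C\eps^{-1/(\beta+1)}\log(1/\eps)$.

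\textbf{(Lower bound)} Let $\psi\not\equiv0$ be a smooth function supported in $(0,1)$. For small enough $c$, the CDFs
\[
G_\omega(z)\equiv z+cM^{-\beta-1}\sum_{j=0}^{M-1}\omega_j\,\psi(Mz-j),\qquad z\in[0,1],\quad\omega\in\{0,1\}^M,
\]
belong to $\mathcal S_\beta$. By the Varshamov--Gilbert bound, for $M\ge8$ there are at least $2^{M/8}$ vectors $\omega$ at mutual Hamming distance at least $M/8$. The corresponding laws are at mutual $W_1$ distance at least $c'M^{-\beta-1}$. For small $\eps$, we can make this at least $4\eps$ with $M\ge c''\eps^{-1/(\beta+1)}$.

Suppose that a critic of width $d$ approximates all these laws within $\eps$. The $L^1$ distance between two functions on $(0,1)$ is at least the $W_1$ distance between their laws. By \eqref{eq:clip}, the corresponding functions $\clip f$ are therefore at mutual $L^1$ distance at least $2\eps$. They belong to a class with values in $[0,1]$ and pseudo-dimension at most $d$. By \citet[Corollary 3]{haussler}, an $\eps$-separated subset of such a class has at most $e(d+1)(2e/\eps)^d$ elements. Hence $M\le Cd\log(1/\eps)$, which is the claimed bound. \qed

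\end{document}
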